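\documentclass[final,1p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}

\title{Transversality conditions for infinite horizon\\
$q$-variational problems of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study weakly maximal paths of $q$-variational problems of any order $r$,
assuming an integrable bound on the loss caused by small relative changes in
the arguments of the Lagrangian. If each change is measured against the last
$r$ values of the argument, then $r(r+1)/2$ transversality conditions hold as
limits for every $q>1$. If it is measured against the current value only, the
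$r$ conditions of Martins and Torres hold as limits for every Lagrangian when
$q>8$, and for every $q>1$ when the Lagrangian involves at most one of the orders
$0,\ldots,r-2$. For $q$ close to $1$ the last restriction cannot be relaxed.
\end{abstract}

\begin{keyword}
quantum calculus \sep infinite horizon problems \sep
transversality conditions \sep weak maximality \sep perfect matchings.

\MSC[2020] 39A13 \sep 49K05 \sep 49K21.
\end{keyword}

\end{frontmatter}

\section{Introduction}

In the infinite horizon problems of economics and of the calculus of
variations, transversality conditions take the place of the missing boundary
data --- see \cite{ES,Kam,MT,OCN}. A problem of order $r$ lacks $r$ such data,
and we ask when each of them has a condition of its own. Fix $q>1$,
$\mathcal{Q}:=q^{\mathbb{N}_0}$, $a\in\mathcal{Q}$ and $r\in\mathbb{N}$.
With $\sigma(t):=qt$ and $D_q$ the Jackson derivative, write
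$$
x^{[i]}:=D_q^i[x\circ\sigma^{r-i}],\qquad
\langle x\rangle(t):=\bigl(t,x^{[0]}(t),\ldots,x^{[r]}(t)\bigr).
$$
The problem under study is
\begin{equation}\label{P}
\mathcal{J}(x)=\int_a^{+\infty}L\langle x\rangle(t)\,d_qt\longrightarrow\max,
\qquad D_q^i[x](a)=\alpha_i,\quad i=0,\ldots,r-1,
\end{equation}
where $x$ is real valued and $L(t,u_0,\ldots,u_r)$ is of class $C^1$ in
$u\in\mathbb{R}^{r+1}$ for each $t$. Along a path $x_*$ put
$f_i:=\partial_{i+2}L\langle x_*\rangle$ (the derivative in $u_i$) and
$$
p_r:=0,\quad p_{j-1}:=f_j-q^{-j}D_q[p_j]\quad(0\le j\le r),\qquad
X_j:=D_q^j[x_*\circ\sigma^{r-1-j}]\quad(0\le j<r).
$$
Martins and Torres \cite{MT} obtain, for a weakly maximal $x_*$, the
Euler--Lagrange equation $p_{-1}=0$ and the conditions
\begin{equation}\label{old}
\liminf_{T\to+\infty}p_j(T)X_j(T)=0,\qquad j=0,\ldots,r-1
\end{equation}
(their $k$th condition is our $j=r-k$). They later extended the theorem to other
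time scales \cite{MT2}. Both papers assume three hypotheses on the interchange
of limits, which the proofs use for all variations. For \eqref{P}, the first of these
already forces $f_0,\ldots,f_r$ to vanish from $q^ra$ on
(Proposition~\ref{suff}), so only degenerate problems are covered.

Other known results do not give \eqref{old}. The scaling argument of Ekeland
and Scheinkman \cite{ES} and Kamihigashi \cite{Kam,Kam2}, and the higher-order
results of \cite{CN,OCN}, give one condition on the whole boundary term
$\sum_jp_jX_j$. The discrete maximum principles of \cite{AKV,DH}, with $D_q^r[x]$ as
the control, assume summability along polynomial perturbations of degree less
than $r$, and pair the momenta $p_j$ with these polynomials instead of $x_*$. The
continuous-time condition of \cite{Khl} needs no asymptotic assumption, but it
locates the adjoint variable in a convex set and does not concern such products.

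We use a regularity condition with a memory $m\ge0$ (Definition~\ref{reg}). It
follows from the hypotheses of \cite{MT}. It also follows from a coordinatewise
form of the loss bound of \cite{ES,Kam2}, which in turn follows from growth
conditions on the data (Corollary~\ref{growth}). For every order $r$,
Theorem~\ref{main} shows the following.
\begin{enumerate}
\item With memory $r-1$ and any $q>1$, one has $T^{k-j}p_j(T)X_k(T)\to0$ for all
$0\le j\le k<r$. These $r(r+1)/2$ limits include \eqref{old}.
\item With memory $0$, one has $p_jX_j\to0$ for $0\le j<r$ and every Lagrangian, provided that $q>8$.
\item With memory $0$ and any $q>1$, the same is true if $L$ depends on at most one of
$u_0,\ldots,u_{r-2}$.
\end{enumerate}
The range $j\le k$ in the first statement is exact, and so is the restriction on $L$
in the third when $q$ is close to $1$ (Theorem~\ref{sharp}). Thus, at each
order $r\ge3$ and with memory $0$, the validity of \eqref{old} depends on the size of $q$.

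Section~\ref{sec:pre} fixes the definitions and notation. Section~\ref{sec:mr}
contains the results: the fundamental lemmas in \S\ref{sec:fl}, the necessary
conditions in \S\ref{sec:el}, and their sharpness in \S\ref{sec:sh}.

\section{Preliminaries}\label{sec:pre}

Let $t_n:=aq^n$ and $\mu_n:=(q-1)t_n$. Following \cite{Kac},
$$
D_q[f](t):=\frac{f(qt)-f(t)}{(q-1)t},\qquad
\int_a^{t_N}f(t)\,d_qt:=\sum_{n=0}^{N-1}\mu_nf(t_n),
$$
and $\int_a^{+\infty}$ is the limit as $N\to\infty$. A nonnegative function is
\emph{integrable} if this limit is finite. A path is \emph{admissible} if it meets the initial
conditions in \eqref{P}. A \emph{variation} is the difference of two admissible
paths, that is, a function $\eta$ that vanishes at $t_0,\ldots,t_{r-1}$. For a
given $x_*$ set
$$
V_\eta(\varepsilon,T):=\inf_{T'\ge T}\int_a^{T'}
\bigl(L\langle x_*+\varepsilon\eta\rangle-L\langle x_*\rangle\bigr)\,d_qt,
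\qquad V_\eta(\varepsilon):=\lim_{T\to+\infty}V_\eta(\varepsilon,T).
$$

\begin{definition}[cf.\ \cite{Brock,MT}]
An admissible path $x_*$ is \emph{weakly maximal} if $V_\eta(1)\le0$ for every
variation $\eta$.
\end{definition}

Let $S$ be the set of indices $i$ such that $L$ depends on $u_i$. For
$m\in\mathbb{N}_0$ put
$$
\rho_i^m(t_n):=\max_{0\le l\le\min(m,n)}\bigl|x_*^{[i]}(t_{n-l})\bigr|.
$$

\begin{definition}\label{reg}
The path $x_*$ is \emph{$m$-regular} if $\sum_i|f_i|\rho_i^m$ is integrable and
\begin{equation}\label{R}
\limsup_{\varepsilon\downarrow0}\frac{V_\eta(\varepsilon)}{\varepsilon}
\ge\int_a^{+\infty}\sum_{i=0}^rf_i\,\eta^{[i]}\,d_qt
\end{equation}
for every variation $\eta$ such that, for some $C>0$,
$|\eta^{[i]}(t)|\le C\rho_i^m(t)$ for all $i\in S$ and all large $t$.
It satisfies the \emph{loss bound} $(B_m)$ if there are $\delta>0$ and an integrable $g\ge0$ with
$$
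L\bigl(t,x_*^{[0]}(t)+\varepsilon v_0,\ldots,x_*^{[r]}(t)+\varepsilon v_r\bigr)
\ge L\langle x_*\rangle(t)-\varepsilon g(t)
$$
whenever $0<\varepsilon\le\delta$ and $|v_i|\le\rho_i^m(t)$ for all $i$.
\end{definition}

The proofs use variables in which all coefficients are constant. We encode a
function $x$ by the sequence $z(n):=x(t_{n+r})$, $n\ge-r$. Variations become
sequences $\zeta$ with $\zeta(n)=0$ for $n<0$, and we keep the name for them.
Let $Bz(n):=z(n-1)$, $\Delta_i:=\prod_{l=0}^{i-1}(1-q^lB)$ and $y_i:=\Delta_iz$, so that
\begin{equation}\label{y}
y_{j+1}(n)=y_j(n)-q^jy_j(n-1).
\end{equation}
With a family $\phi=(\phi_0,\ldots,\phi_r)$ of sequences on $\mathbb{N}_0$ we associate
$\pi_r:=0$ and
\begin{equation}\label{pi}
\pi_{j-1}(n):=\phi_j(n)+\pi_j(n)-q^j\pi_j(n+1),\qquad 0\le j\le r.
\end{equation}
We call $\phi$ a \emph{multiplier} if $\pi_{-1}=0$, and say that it has \emph{type}
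$S$ if $\phi_i=0$ for $i\notin S$. For $0\le j<r$ put
$$
E_j(n):=q^j\pi_j(n)y_j(n-1).
$$
Finally, define
$$
R_i^m(n):=\max_{0\le l\le\min(m,n)}q^{il}|y_i(n-l)|,\qquad
\|\phi\|_m:=\sum_{i=0}^r\sum_{n\ge0}|\phi_i(n)|R_i^m(n).
$$

\begin{lemma}\label{dict}
Let $\kappa_i(n):=q^{i(i-1)/2}\mu_n^i$. If $z$ encodes $x$, then
$y_i(n)=\kappa_i(n)x^{[i]}(t_n)$. If $x=x_*$ and
$\phi_i(n)=\mu_nf_i(t_n)/\kappa_i(n)$, then
$$
y_j(n-1)=\kappa_j(n)X_j(t_n),\qquad p_j(t_n)=q^j\kappa_j(n)\pi_j(n),\qquad
R_i^m(n)=\kappa_i(n)\rho_i^m(t_n).
$$
In particular, $E_j(n)=p_j(t_n)X_j(t_n)$ and
$\|\phi\|_m=\int_a^{+\infty}\sum_i|f_i|\rho_i^m\,d_qt$.
\end{lemma}

\begin{proof}
Extend $x$ arbitrarily to $q^{\mathbb{Z}}$ and define $X_j$ from $x$. We have
$x^{[j]}(t)=q^jX_j(qt)$, $D_q[X_j]=x^{[j+1]}$,
$\kappa_j(n+1)=q^j\kappa_j(n)$ and $\kappa_{j+1}(n)=q^j\mu_n\kappa_j(n)$.
The formulas for $y_j$ now follow from \eqref{y} by upward induction on $j$, and the
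formula for $p_j$ follows from \eqref{pi} by downward induction. The rest is immediate.
\end{proof}

Besides the Hahn--Banach theorem and Hall's marriage theorem, we need the
following fact. A nonzero vector of a subspace of $\mathbb{R}^N$ is
\emph{elementary} if its support is minimal among the nonzero vectors of the subspace.

\begin{theorem}[Rockafellar \cite{Rock}]\label{rock}
Every nonzero vector $y$ of a subspace of $\mathbb{R}^N$ is a finite sum of
elementary vectors $y^\nu$ such that $|y_v|=\sum_\nu|y^\nu_v|$ for every coordinate $v$.
\end{theorem}

\section{Main results}\label{sec:mr}

The proof of Theorem~\ref{main} has two parts. We approximate the multiplier of an optimal
path by finitely supported multipliers, and we prove three estimates for
the latter.

\subsection{Fundamental lemmas}\label{sec:fl}

Throughout this subsection $z$ is an arbitrary sequence.

\begin{lemma}[Summation by parts]\label{parts}
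For any family $\phi$ and $0\le j<r$,
\begin{equation}\label{dE}
E_j(n+1)-E_j(n)=\phi_j(n)y_j(n)-\pi_{j-1}(n)y_j(n)+\pi_j(n)y_{j+1}(n).
\end{equation}
For any sequence $\zeta$, the quantity
$W_\zeta(n):=\sum_{j<r}q^j\pi_j(n)\Delta_j\zeta(n-1)$ satisfies
\begin{equation}\label{dW}
W_\zeta(n+1)-W_\zeta(n)=\sum_{i=0}^r\phi_i(n)\Delta_i\zeta(n)-\pi_{-1}(n)\zeta(n).
\end{equation}
Hence $\phi$ is a multiplier if and only if $\sum_{i,n}\phi_i(n)\Delta_i\zeta(n)=0$
for all finitely supported variations $\zeta$.
\end{lemma}

\begin{proof}
For \eqref{dE}, eliminate $\pi_j(n+1)$ by \eqref{pi} and $y_j(n-1)$ by \eqref{y}.
Summing over $j$, with $z=\zeta$ and $\pi_{r-1}=\phi_r$, gives \eqref{dW}.
For the last claim, sum \eqref{dW} over $n$ and note that $W_\zeta(0)=0$ for a variation.
\end{proof}

\begin{lemma}[Approximation]\label{approx}
Let $\phi$ have type $S\ne\emptyset$ and $\|\phi\|_m<\infty$. Suppose that
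$\sum_{i,n}\phi_i(n)\Delta_i\zeta(n)=0$ for every variation $\zeta$ such that, for some $C$,
$|\Delta_i\zeta(n)|\le CR_i^m(n)$ for all $i\in S$ and all large $n$. Then there are
finitely supported multipliers $\phi^\nu$ of type $S$ with $\phi^\nu\to\phi$
pointwise and $\|\phi^\nu-\phi\|_m\to0$.
\end{lemma}

\begin{proof}
Fix $\nu$. On the families $\psi$ of type $S$ with $\|\psi\|_m<\infty$, consider the seminorm
$$
\|\psi\|:=\|\psi\|_m+\sum_i\sum_{n\le\nu}|\psi_i(n)|.
$$
It suffices to show that $\phi$ lies in the closure of the finitely supported multipliers of type $S$.
If it does not, some continuous linear functional $\Lambda$ vanishes on them but not on $\phi$.
Finitely supported families are dense, so
$\Lambda\psi=\sum_{i\in S}\sum_n\psi_i(n)v_i(n)$, with $|v_i(n)|\le CR_i^m(n)$ for $n>\nu$.

Let $l:=\min S$, and let $\zeta$ be the variation defined recursively by
$\Delta_l\zeta=v_l$ on $\mathbb{N}_0$. Given $i\in S$ and $n\ge0$, there are constants
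$c_0,\ldots,c_n$ such that $\Delta_i\xi(n)=\sum_{k\le n}c_k\Delta_l\xi(k)$ for all
variations $\xi$. By Lemma~\ref{parts}, the coefficients of this relation form a finitely
supported multiplier of type $S$. Since $\Lambda$ vanishes on it,
$v_i(n)=\sum_kc_kv_l(k)=\Delta_i\zeta(n)$. The hypothesis now gives $\Lambda\phi=0$, a contradiction.
\end{proof}

\begin{lemma}[Fundamental estimate I]\label{I}
There is $C=C(q,r)$ such that every finitely supported multiplier satisfies
$$
|\pi_j(n)y_k(n-1)|\le C\|\phi\|_{r-1},\qquad 0\le j\le k<r,\quad n\ge r.
$$
\end{lemma}

\begin{proof}
We diagonalize both recurrences. For $\zeta(n)=q^{jn}$ one has
$\Delta_i\zeta(n)=\gamma_{ij}q^{jn}$, where $\gamma_{ij}:=\prod_{l<i}(1-q^{l-j})$ lies in
$(0,1]$ if $i\le j$ and is zero if $i>j$. By \eqref{dW}, the sequence
$\beta_j(n):=q^{-jn}W_\zeta(n)=\sum_{i\le j}q^{i-j}\gamma_{ij}\pi_i(n)$ satisfies
$$
q^j\beta_j(n+1)=\beta_j(n)+\sum_{i\le j}\gamma_{ij}\phi_i(n).
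$$
Next let $\chi_k:=\prod_{0\le l<r,\;l\ne k}(1-q^lB)z$, so that
$\chi_k(n)=q^k\chi_k(n-1)+y_r(n)$. We have $\chi_k=\prod_{k<l<r}(1-q^lB)y_k$. Expand this
polynomial in $B$ in the Newton basis $1$, $1-q^kB$, $(1-q^kB)(1-q^{k+1}B),\ldots$
This writes $\chi_k$ as a linear combination of $y_k,\ldots,y_{r-1}$, in which $y_k$ has the
coefficient $\prod_{k<l<r}(1-q^{l-k})\ne0$.

Both changes of variables are triangular. Thus $\pi_j$ is a fixed combination of
$\beta_0,\ldots,\beta_j$, and $y_k$ is a fixed combination of $\chi_k,\ldots,\chi_{r-1}$.
It is therefore enough to bound $F(n):=\beta_j(n)\chi_k(n-1)$ for $j\le k$. The two recurrences give
$$
q^kF(n)=q^jF(n+1)-\beta_j(n)y_r(n)-\chi_k(n)\sum_{i\le j}\gamma_{ij}\phi_i(n).
$$
As $F$ is finitely supported and $j\le k$,
$$
|F(n)|\le\sum_{n'\ge n}\Bigl(|\beta_j(n')y_r(n')|+\sum_{i\le j}|\phi_i(n')\chi_k(n')|\Bigr).
$$
For $i\le k$, the number $\chi_k(n')$ is a combination of $y_i(n'-l)$, $0\le l\le r-1-i$. Hence
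$|\chi_k(n')|\le CR_i^{r-1}(n')$. By \eqref{pi}, $\beta_j(n')$ is a combination of the numbers
$\phi_i(n'+l)$ with $0\le l<i\le r$. For each such $i$ and $l$, the number $y_r(n')$ is a combination of
$y_i(n'-l')$, $0\le l'\le r-i$. Since $l+l'\le r-1$, we get $|y_r(n')|\le CR_i^{r-1}(n'+l)$.
Summing over $n'$ finishes the proof.
\end{proof}

The next proof begins by moving a matching of maximal weight to the diagonal, a device from
numerical linear algebra \cite{ON}.

\begin{lemma}[Fundamental estimate II]\label{II}
If $q>8$, then every finitely supported multiplier satisfies
$$
|E_j(n)|\le C_q\Bigl(\|\phi\|_0+\sum_{i<r}|E_i(0)|\Bigr),\qquad C_q:=\frac{1}{1-2q^{-1/3}},
$$
for $0\le j<r$ and $n\ge0$.
\end{lemma}

\begin{proof}
Choose $N$ with $\phi(n)=0$ for $n>N$. Let $M$ be the matrix of the equations
$$
y_j(n)-q^jy_j(n-1)-y_{j+1}(n)=0,\qquad 0\le j<r,\quad 0\le n\le N.
$$
Denote this row by $e_{j,n}$ and the column of $y_i(n)$ by $b_{i,n}$. Regard $\pi$ as a vector
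indexed by the rows, and let $\psi:=M^\top\pi$. By \eqref{pi}, $\psi$ equals $-\phi_i(n)$ at
$b_{i,n}$ for $n\ge0$, and it equals $-q^i\pi_i(0)$ at $b_{i,-1}$. Also $E_j(n)=-\pi_eM_{eb}y_b$ for
$e=e_{j,n}$ and $b=b_{j,n-1}$. So it suffices to prove that
\begin{equation}\label{goal}
|\pi_eM_{eb}y_b|\le C_q\sum_v|\psi_vy_v|
\qquad\text{for all $e$, $b$ and all $y\in\ker M$.}
\end{equation}

\emph{Step 1: cycles.} Join a row $e$ to a column $b$, with weight $|M_{eb}|$, when $M_{eb}\ne0$.
Place $b_{i,n}$ at the point $(n,i)$, and each row at the centroid of its three neighbours.
If $j$ and $n$ range over $\mathbb{Z}$, this gives the hexagonal lattice. Its faces are the mutual translates
$$
e_{j+1,n},\ b_{j+1,n},\ e_{j,n},\ b_{j,n-1},\ e_{j,n-1},\ b_{j+1,n-1},
$$
with successive edge weights $1,1,q^j,1,1,q^{j+1}$. For an oriented simple cycle, divide the
product of the weights traversed from a row to a column by the product of the other weights.
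This quotient is $1/q$ for every face with the orientation above. Inner edges cancel when faces are combined, so
the quotient is $q^{\pm h}$ for a cycle that encloses $h$ faces. If the cycle has $2\ell$ edges, then
$2\ell\le6h$, because each edge borders an enclosed face.

\emph{Step 2: square submatrices.} Let $M'$ be a square submatrix of $M$ whose graph has a
perfect matching. We claim that $M'$ is invertible and that
\begin{equation}\label{rga}
\bigl|M'_{eb}\,(M'^{-1})_{be}\bigr|\le C_q\qquad\text{for all $e$ and $b$.}
\end{equation}
Both claims are unaffected by permuting columns and scaling rows. Move a perfect matching
with the largest product of weights to the diagonal, and divide each row by its diagonal entry.
Then $M'=I-P$, where $P$ has zero diagonal and at most two nonzero entries in each row.
Let $|P|$ be the matrix of absolute values.

A simple directed cycle of length $\ell$ for $P$ corresponds to a simple cycle of $2\ell$ edges that
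alternate in and out of the matching. The product of the entries of $|P|$ along it is the quotient of Step~1.
This product is at most $1$, since otherwise switching along the cycle would give a heavier matching.
Hence it is at most $q^{-\ell/3}$.

Every walk splits into a simple path and simple cycles, every closed walk splits into simple cycles, and at most
$2^\ell$ walks of length $\ell$ start from a given index. With $\lambda:=2q^{-1/3}<1$, it follows that the
entries of $|P|^\ell$ are $O(\lambda^\ell)$ and that its diagonal entries are at most $\lambda^\ell$.
Thus $(I-P)^{-1}=\sum_\ell P^\ell$, and the left side of \eqref{rga} is at most
$\sum_{\ell\ge0}(|P|^\ell)_{ee}\le C_q$.

\emph{Step 3: proof of \eqref{goal}.} By Theorem~\ref{rock} we may assume that $y$ is elementary in
$\ker M$, and also that $M_{eb}y_b\ne0$. Let $A$ be the support of $y$, and let $U$ be the set of rows
adjacent to $A$. Each proper subset of $A$ consists of independent columns, so it satisfies Hall's condition.
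If $|U|\ge|A|$, then $A$ could be matched into $U$, and its columns would be independent by Step~2.
Hence $|U|=|A|-1$. For each $v\in A$, the submatrix $M^v$ with rows $U$ and columns $A\setminus\{v\}$ is
then square and invertible. In particular it has a perfect matching, so \eqref{rga} applies to it.

Let $\eta$ be the vector supported in $A\setminus\{b\}$ for which $M\eta$ equals $M_{eb}y_b$ in row
$e$ and zero in the other rows. For $v\in A\setminus\{b\}$, the vector $\eta-(\eta_v/y_v)y$ solves the
same system and is supported in $A\setminus\{v\}$. Its entry at $b$ is therefore
$$
-\frac{\eta_v}{y_v}\,y_b=\bigl((M^v)^{-1}\bigr)_{be}M_{eb}\,y_b.
$$
By \eqref{rga}, $|\eta_v|\le C_q|y_v|$. Since $\pi_eM_{eb}y_b=\pi\cdot M\eta=\psi\cdot\eta$,
this proves \eqref{goal}.
\end{proof}

The third estimate is a maximum principle. The function $G$ below is a primitive of a flow on the
hexagonal lattice, in the spirit of the construction of Kenyon and Sheffield \cite[\S4.2]{KS}.

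\begin{lemma}[Fundamental estimate III]\label{III}
Let $q>1$, and let $S$ contain at most one of $0,\ldots,r-2$. Then every finitely supported
multiplier of type $S$ satisfies
$$
|E_j(n)|\le2K,\qquad K:=\|\phi\|_0+\sum_{i<r}|E_i(0)|,
$$
for $0\le j<r$ and $n\ge0$.
\end{lemma}

\begin{proof}
For $r=1$, sum \eqref{dW} with $\zeta=z$ from $n$ to $\infty$. Now let $r\ge2$ and $S\subset\{l,r-1,r\}$ with
$l\le r-2$, and let $\phi(n)=0$ for $n>N$. By \eqref{pi} and finite support, $\pi_j=0$ for $j<l$.
The multipliers of type $\{l,r-1,r\}$ that vanish beyond $N$ are parametrized linearly by the free values
$\pi_{r-1}(n)$, $\pi_{r-2}(n)$, $0\le n\le N$. Each $\pi_j(n)$ with $l\le j<r$ and $n\le N$ is a
nonzero linear form in these values. Each $y_j(n)$ is a nonzero linear form in $z$.
By continuity we may assume that none of these numbers vanishes for $n\le N$.

For $l\le j\le r$ and $n\ge0$ define
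$$
G(j,n):=\sum_{i=l}^{j-1}E_i(n)+\sum_{n'\ge n}\phi_l(n')y_l(n').
$$
Then $G(j+1,n)-G(j,n)=E_j(n)$, so it suffices to show that $|G|\le K$. This is clear when
$j=l$, $n=0$ or $n>N$. It also holds when $j=r$, because \eqref{dW} gives
\begin{equation}\label{top}
G(r,n)=-\sum_{n'\ge n}\bigl(\phi_{r-1}(n')y_{r-1}(n')+\phi_r(n')y_r(n')\bigr).
\end{equation}
Suppose that $\max|G|>K$. The maximum is then attained at some $(j,n)$ with $l<j<r$ and $1\le n\le N$.
For such $j$, \eqref{dE} gives $G(j,n'+1)-G(j,n')=\pi_{j-1}(n')y_j(n')$ for all $n'$. Write $G_0:=G(j,n)$.
Using \eqref{y} and \eqref{pi}, we find
\begin{align*}
G(j+1,n)-G_0&=q^j\pi_j(n)y_j(n-1),\\
G(j-1,n)-G_0&=-q^{j-1}\pi_{j-1}(n)y_{j-1}(n-1),\\
G(j,n+1)-G_0&=\pi_{j-1}(n)y_j(n),\\
G(j,n-1)-G_0&=-\pi_{j-1}(n-1)y_j(n-1),\\
\bigl[G(j+1,n+1)-\phi_j(n)y_j(n)\bigr]-G_0&=\pi_j(n)y_j(n),\\
G(j-1,n-1)-G_0&=-\pi_{j-1}(n-1)y_{j-1}(n-1).
\end{align*}
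The bracket is a value of $G$ if $j<r-1$. If $j=r-1$, its modulus is at most $K$, by \eqref{top}.
So the six left sides are all $\le0$ or all $\ge0$, and their product is nonnegative.
But the product of the right sides is $-q^{2j-1}$ times the square of a nonzero number.
This contradiction proves the lemma.
\end{proof}

\subsection{Euler--Lagrange equation and transversality conditions}\label{sec:el}

We can now prove the necessary conditions. The Euler--Lagrange equation needs no extra hypothesis;
this part is classical (cf.\ \cite{Halkin}).

\begin{theorem}\label{main}
Let $r\in\mathbb{N}$ and $q>1$, and let $x_*$ be weakly maximal for \eqref{P}. Then
\begin{equation}\label{EL}
\sum_{i=0}^r(-1)^iq^{-i(i-1)/2}D_q^i\bigl[\partial_{i+2}L\langle x_*\rangle\bigr](t)=0
\qquad\text{for all $t\in\mathcal{Q}$, $t\ge a$.}
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
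\item[(a)] If $x_*$ is $(r-1)$-regular, then
\begin{equation}\label{tri}
\lim_{T\to+\infty}T^{k-j}p_j(T)X_k(T)=0,\qquad 0\le j\le k\le r-1.
\end{equation}
\item[(b)] If $x_*$ is $0$-regular and $q>8$, then
\begin{equation}\label{diag}
\lim_{T\to+\infty}p_j(T)X_j(T)=0,\qquad 0\le j\le r-1.
\end{equation}
\item[(c)] If $x_*$ is $0$-regular and $L$ depends on at most one of $u_0,\ldots,u_{r-2}$,
then \eqref{diag} holds whatever the value of $q>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $z$ and $\phi$ as in Lemma~\ref{dict}. Then $\phi$ has type $S$, and we may assume $S\ne\emptyset$.
If $\zeta$ encodes a variation $\eta$, then $\mu_nf_i(t_n)\eta^{[i]}(t_n)=\phi_i(n)\Delta_i\zeta(n)$.

For finitely supported $\eta$, the function $V_\eta$ is a finite sum of $C^1$ functions, and it has a maximum at $0$.
Hence $\sum_{i,n}\phi_i(n)\Delta_i\zeta(n)=0$, and $\phi$ is a multiplier by Lemma~\ref{parts}.
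Thus $p_{-1}=0$. Unwinding the definition of $p_{-1}$ gives \eqref{EL}.

Let $m=r-1$ in case (a), and $m=0$ in cases (b) and (c). Since $V_\eta(\varepsilon)\le0$, applying \eqref{R}
to $\eta$ and to $-\eta$ shows that the hypothesis of Lemma~\ref{approx} holds. Let $\phi^\nu$ be the
multipliers that it provides.

In cases (b) and (c), write $E_j^\nu$ for the products formed from $\phi^\nu$. Each $\pi_j(n)$ involves only
finitely many values of $\phi$, so $E_j^\nu\to E_j$ pointwise. Apply Lemma~\ref{II} or Lemma~\ref{III} to
$\phi^{\nu'}-\phi^\nu$ and let $\nu'\to\infty$. This gives
$$
\sup_n|E_j(n)-E_j^\nu(n)|\le C\Bigl(\|\phi-\phi^\nu\|_0+\sum_{i<r}|E_i(0)-E_i^\nu(0)|\Bigr),
$$
and the right side tends to $0$ as $\nu\to\infty$. Each $E_j^\nu$ is finitely supported, so $E_j(n)\to0$.
This is \eqref{diag}.

In case (a), the same argument with Lemma~\ref{I} gives $\pi_j(n)y_k(n-1)\to0$ for $j\le k$.
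By Lemma~\ref{dict}, this product is a positive constant times $t_n^{k-j}p_j(t_n)X_k(t_n)$.
\end{proof}

Case (ii) below consists of the first two of the three hypotheses of \cite[Theorem~4]{MT}.
It shows that Theorem~\ref{main} contains that theorem.

\begin{proposition}\label{suff}
An admissible path $x_*$ is $m$-regular in each of the following cases.
\begin{enumerate}
\item[(i)] It satisfies the loss bound $(B_m)$.
\item[(ii)] For every variation $\eta$, the quotient $V_\eta(\varepsilon,T)/\varepsilon$ has a limit as
$\varepsilon\to0$ for each $T>a$, and converges uniformly in $\varepsilon$ as $T\to+\infty$.
\end{enumerate}
In case (ii), $f_i(t)=0$ for all $i$ and all $t\ge q^ra$.
\end{proposition}

\begin{proof}
(i) Take $v_i=-\operatorname{sgn}(f_i)\rho_i^m$ and let $\varepsilon\downarrow0$. This gives
$\sum_i|f_i|\rho_i^m\le g$. For $\eta$ as in Definition~\ref{reg}, large $T$ and
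$0<\varepsilon\le\delta/C$, we have
$$
\frac{V_\eta(\varepsilon)}{\varepsilon}\ge
\int_a^T\frac{L\langle x_*+\varepsilon\eta\rangle-L\langle x_*\rangle}{\varepsilon}\,d_qt
-C\int_T^{+\infty}g\,d_qt.
$$
Letting $\varepsilon\downarrow0$ and then $T\to+\infty$ gives \eqref{R}.

(ii) Let $c_T:=\lim_{\varepsilon\to0}V_\eta(\varepsilon,T)/\varepsilon$. For $T'\ge T$, the number
$V_\eta(\varepsilon,T)$ is at most the integral up to $T'$ in its definition. Divide by $\varepsilon$
and let $\varepsilon\to0$ from each side. We get
$$
c_T=\int_a^{T'}\sum_if_i\,\eta^{[i]}\,d_qt\qquad\text{for all $T'\ge T>a$.}
$$
So $c_T$ is a constant $c$, and the integrand vanishes at every $t>a$. When $t\ge q^ra$, the vector
$(\eta^{[0]}(t),\ldots,\eta^{[r]}(t))$ can be chosen freely, and hence all $f_i(t)$ vanish.
Uniform convergence gives $V_\eta(\varepsilon)/\varepsilon\to c$, which yields \eqref{R}.
\end{proof}

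The next hypotheses can be checked without knowing $x_*$, and they do not include concavity.

\begin{corollary}\label{growth}
Let $\Phi(t,u):=\sum_iw_i(t)|u_i|^{\gamma_i}$, where $w_i\ge0$ and $\gamma_i\ge1$. Suppose that some
admissible path has a finite value of $\mathcal{J}$. Suppose also that, for a constant $C$ and an integrable $g\ge0$,
$$
L(t,u)\le g(t)-\Phi(t,u),\qquad
\sum_i|\partial_{i+2}L(t,u)\,v_i|\le C\bigl(g(t)+\Phi(t,u)+\Phi(t,v)\bigr)
$$
for all $t,u,v$. Then every weakly maximal path satisfies \eqref{diag} if $q>8$, or if $L$ depends on at most
one of $u_0,\ldots,u_{r-2}$. If $w_i(qt)\le Cw_i(t)$ for all $i$ and $t$, then it satisfies \eqref{tri},
with no restriction on $q$ or on $S$.
\end{corollary}

\begin{proof}
Since $L\le g$, the functional exists in $[-\infty,+\infty)$ for every path. Weak maximality then gives
$\mathcal{J}(x_*)>-\infty$, so $\Phi(t,\rho^0(t))$ is integrable. If $w_i(qt)\le Cw_i(t)$, a shift of the
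summation index shows that $\Phi(t,\rho^{r-1}(t))$ is integrable too. The mean value theorem gives
$(B_0)$, respectively $(B_{r-1})$, with $\delta=1$. Now apply Proposition~\ref{suff} and Theorem~\ref{main}.
\end{proof}

\begin{remark}
Take $L=-u_0^2-u_r^2$ with initial data that are not all zero. A maximizer exists by the projection theorem, and
Corollary~\ref{growth} gives \eqref{tri}. The theorem of \cite{MT} does not apply. Indeed, its hypotheses would make
$x_*$ vanish eventually, and solving the linear recurrence \eqref{EL} backwards would give $x_*=0$.
\end{remark}

\begin{remark}
The bound $(B_0)$ is stronger than the bound along the ray $\lambda x_*$ used in \cite{ES,Kam2}. The weaker bound
does not give \eqref{old}, for any $q$. Let $r=2$, $L=tu_2-(u_0-qtu_1)^2/t$ and $x_*(t)=t$. Then
$L\langle\lambda x_*\rangle=0$ for all $\lambda$. For a variation $\eta$, put
$d_n:=t_nD_q[\eta](t_n)-\eta(qt_n)/q$. Then
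$$
\int_a^{t_N}L\langle x_*+\eta\rangle\,d_qt=d_N-q^2(q-1)\sum_{n=1}^Nd_n^2.
$$
If $\sum d_n^2$ converges, this has a nonpositive limit, and otherwise it tends to $-\infty$.
So $x_*$ is weakly maximal. Yet $p_1(T)X_1(T)=T$ and $p_0(T)X_0(T)=-T$.
\end{remark}

\subsection{Sharpness}\label{sec:sh}

Our counterexamples are least squares problems, with
\begin{equation}\label{LS}
L(t,u)=-\sum_{i\in S}w_i(t)\bigl(u_i-h_i(t)\bigr)^2,\qquad w_i>0,\quad r\in S.
\end{equation}

\begin{lemma}\label{real}
Let $r\in S$, let $z$ be a sequence, and let $\phi$ be a multiplier of type $S$ with $\|\phi\|_m<\infty$.
Suppose that $\pi_0(N)=\cdots=\pi_{r-1}(N)=0$ for infinitely many $N$. Then $z$ encodes the unique maximizer
of a problem \eqref{P} with Lagrangian \eqref{LS} and finite optimal value. This maximizer satisfies $(B_m)$,
and the family attached to it by Lemma~\ref{dict} is $\phi$.
\end{lemma}

\begin{proof}
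Since $\inf_{\lambda>0}(\lambda R^2+\phi^2/\lambda)=2|\phi|R$, we can choose $\lambda_i(n)>0$ with
$\sum_{i\in S}\sum_n\bigl(\lambda_i(R_i^m)^2+\phi_i^2/\lambda_i\bigr)<\infty$. Define
$$
\mu_nL(t_n,u):=-\sum_{i\in S}\lambda_i(n)
\Bigl(\kappa_i(n)u_i-y_i(n)-\frac{\phi_i(n)}{2\lambda_i(n)}\Bigr)^2,
$$
and take the initial data of the path $x_*$ encoded by $z$. Then $\mathcal{J}(x_*)$ is finite.
When $\kappa_iu_i$ moves from $y_i$ to $y_i+v_i$, the quantity $\mu_nL$ changes by
$\sum_{i\in S}(\phi_iv_i-\lambda_iv_i^2)$. This identifies $\phi$ and proves $(B_m)$. By \eqref{dW},
$$
\int_a^{t_N}\bigl(L\langle x_*+\eta\rangle-L\langle x_*\rangle\bigr)\,d_qt
=W_\zeta(N)-\sum_{n<N}\sum_{i\in S}\lambda_i(n)\bigl(\Delta_i\zeta(n)\bigr)^2
$$
for every variation. As $L\le0$, the left side has a limit in $[-\infty,+\infty)$. Since $W_\zeta(N)=0$ infinitely
often, the limit is negative unless $\Delta_r\zeta=0$, that is, unless $\eta=0$.
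\end{proof}

The next construction is suggested by singular Birkhoff interpolation \cite{LJR}. There, a derivative of
a polynomial may vanish at a node as a consequence of the other interpolation conditions. On a geometric grid such
a coincidence requires special values of $q$, so we approximate one by a long spline. In this lemma, sequences and
multipliers are defined on $\mathbb{Z}$.

\begin{lemma}\label{block}
Let $0\le l<k\le r-2$. There is $q_0>1$ with the following property. For $1<q<q_0$ and every $C>0$, there are a
sequence $z$ and a finitely supported multiplier $\phi$ of type $\{l,k,r\}$ such that
$$
\max_{j,n}|E_j(n)|>C\sum_{i,n}|\phi_i(n)y_i(n)|.
$$
\end{lemma}

\begin{proof}
We may assume that $l=0$. Indeed, suppose that $\tilde z,\tilde\phi$ work for the triple $(0,k-l,r-l)$. Solve
$\Delta_lz(n)=q^{ln}\tilde z(n)$, and put $\phi_{l+i}(n):=q^{-ln}\tilde\phi_i(n)$ and $\phi_i:=0$ for $i<l$.
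By \eqref{y} and \eqref{pi}, $\phi$ is a multiplier, $\phi_{l+i}y_{l+i}=\tilde\phi_i\tilde y_i$ and $E_{l+i}=\tilde E_i$.

If $z(n)=Z(q^n)$, then $\Delta_iz(n)$ is a nonzero multiple of $D_q^i[Z](q^{n-i})$, as in Lemma~\ref{dict}. Put
$$
d:=r-2,\quad \omega(t):=\prod_{i=0}^{d-1}(t-q^i),\quad Z_\theta(t):=(t-\theta)\omega(t),\quad
\Theta:=\bigl[\tfrac14,\tfrac12\bigr],\quad \Xi:=\bigl[\tfrac14,\tfrac34\bigr].
$$
Let $\xi'$ be the largest integer power of $q$ not exceeding $2$. We always assume that $q^r<4/3$.

\emph{Step 1: a gluing map.} For $\theta'\in[0,1]$ and $\xi\in\Xi$, define
$$
H:=\frac1{q-1}\Bigl(\frac{\omega(\xi)}{\omega(q\xi)}\,\frac{Z_{\theta'}(q\xi')}{Z_{\theta'}(\xi')}-1\Bigr),
\qquad F(\theta',\xi):=\xi\Bigl(1-\frac1H\Bigr).
$$
With $\theta=F(\theta',\xi)$ we have $(q\xi-\theta)/(\xi-\theta)=1+(q-1)H$, that is,
\begin{equation}\label{glue}
\frac{Z_\theta(q\xi)}{Z_\theta(\xi)}=\frac{Z_{\theta'}(q\xi')}{Z_{\theta'}(\xi')}.
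\end{equation}
As $q\to1$, the function $H$ converges uniformly, together with its derivative in $\theta'$, to
$$
H_1:=\frac{d\,\xi}{1-\xi}+2d+\frac2{2-\theta'}>3.
$$
The limit $F_1$ of $F$ satisfies $2\xi/3<F_1<\xi$ and $0<\partial F_1/\partial\theta'\le1/6$.
Hence each $\theta\in\Theta$ equals $F_1(3/8,\xi)$ for some $\xi\in\Xi$. Then
$F_1(1/4,\xi)<\theta<F_1(1/2,\xi)$, with a margin that does not depend on $\theta$. For $q$ near $1$, these inequalities persist
when $F_1$ is replaced by $F$ and $\xi$ by the nearest power of $q$ in $\Xi$. So, for $q$ near $1$:
\begin{enumerate}
\item[(i)] $F(\cdot,\xi)$ maps $[0,1]$ into $(0,\xi)$, with Lipschitz constant $1/2$;
\item[(ii)] each $\theta\in\Theta$ equals $F(\theta',\xi)$ for some $\theta'\in\Theta$ and $\xi\in\Xi\cap q^{\mathbb{Z}}$.
\end{enumerate}

\emph{Step 2: a target.} For $i\le d$, the $i$th derivative of $(t-1)^d(t-3/8)$ has exactly one zero below $1$, namely
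$$
s_i:=1-\frac58\cdot\frac{d+1-i}{d+1}.
$$
The derivative of order $d+1$ has no zero. Let $s$ be the largest power of $q$ not exceeding $s_k$, and let
$\theta^*:=D_q^k[t\omega](s)/D_q^k[\omega](s)$. Then $D_q^k[Z_{\theta^*}](s)=0$, and $\theta^*\to3/8$ as $q\to1$.
If $F_1(\theta',\xi)=3/8$, then $\xi-3/8=\xi/H_1<(1-\xi)/d$, which gives $\xi<s_1\le s_k$.
By compactness, for $q$ near $1$:
\begin{enumerate}
\item[(iii)] $\theta^*\in\Theta$ and $q^rs<1$, and $F(\theta',\xi)=\theta^*$ implies $q\xi<s$;
\item[(iv)] $D_q^{k-1}[Z_{\theta^*}]$ and $D_q^{k+1}[Z_{\theta^*}]$ have no zero in $[s/q,qs]$.
\end{enumerate}
Fix such a $q$ from now on.

\emph{Step 3: the spline.} By (ii), there are $\theta_\nu^*\in\Theta$ and $\xi_\nu\in\Xi\cap q^{\mathbb{Z}}$
with $\theta^*_0=\theta^*$ and $\theta_{\nu-1}^*=F(\theta_\nu^*,\xi_\nu)$ for all $\nu\ge1$. Given $N\ge1$, choose
$\theta_N\in\Theta\cap q^{\mathbb{Z}}$ and put $\theta_{\nu-1}:=F(\theta_\nu,\xi_\nu)$ for $\nu=N,\ldots,1$.
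By (i), $|\theta_0-\theta^*|\le2^{-N}$.

Let $\tau_0:=1$ and $\tau_\nu:=\tau_{\nu-1}\xi_\nu/\xi'$. Consider the intervals of $q^{\mathbb{Z}}$
$$
I_\nu:=[\tau_\nu\xi_{\nu+1},\,q\tau_\nu\xi']\quad(0\le\nu<N),\qquad
I_N:=[\tau_N\theta_N,\,q\tau_N\xi'].
$$
Consecutive intervals share exactly two points, and the others are disjoint. By \eqref{glue}, there are
nonzero constants $c_\nu$, with $c_0=1$, such that the polynomials $c_\nu Z_{\theta_\nu}(t/\tau_\nu)$ on $I_\nu$ agree
at the shared points. They define a function $Z$, which we extend by zero. Put $z(n):=Z(q^n)$.
The sequence $\zeta=z$ satisfies the following finitely many linear conditions:
\begin{itemize}
\item $\Delta_r\zeta(n)=0$ whenever $q^{n-r},\ldots,q^n$ lie in one interval $I_\nu$;
\item $\zeta(n)=0$ whenever $q^n=\tau_N\theta_N$, or $q^n=\tau_\nu q^i$ with $0\le\nu\le N$ and $0\le i<d$.
\end{itemize}
Any solution $\zeta$ of these conditions is a multiple of $z$ on $\bigcup I_\nu$. To see this, note that on each $I_\nu$ it is a
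polynomial in $q^n$ of degree at most $d+1$. On $I_N$ it has the same $d+1$ zeros as $z$, so there it equals $cz$ for some $c$.
Then $\zeta-cz$ has $d+2$ zeros on $I_{N-1}$ and so vanishes there. The same argument applies successively down to $I_0$.

\emph{Step 4: the multiplier.} Define $n_*$ by $q^{n_*-k}=s$, and choose $n_0$ with $z(n_0)\ne0$.
By (iii), the points $s/q,\ldots,q^{k+1}s$ lie in $I_0$. The functional
$$
\zeta\longmapsto\Delta_k\zeta(n_*)-\frac{y_k(n_*)}{z(n_0)}\,\zeta(n_0)
$$
vanishes on the solutions of the conditions in Step~3, so it is a linear combination of those conditions.
By Lemma~\ref{parts}, the coefficients of this relation form a finitely supported multiplier of type $\{0,k,r\}$.
Its component $\phi_k$ equals $1$ at $n_*$ and $0$ elsewhere. Since $z$ satisfies the conditions and $\theta_0\to\theta^*$,
$$
\sum_{i,n}|\phi_i(n)y_i(n)|=2|y_k(n_*)|\longrightarrow0\qquad(N\to\infty).
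$$
On the other hand, \eqref{pi} gives
$$
1=\phi_k(n_*)+q^k\phi_k(n_*+1)
=\pi_{k-1}(n_*)+q^k\pi_{k-1}(n_*+1)-\pi_k(n_*)+q^{2k}\pi_k(n_*+2).
$$
In the corresponding products $E_j(n)$, these four momenta multiply $y_{k-1}(n_*-1)$, $y_{k-1}(n_*)$,
$y_k(n_*-1)$ and $y_k(n_*+1)$. By (iv) and $D_q^k[Z_{\theta^*}](s)=0$, all four factors have nonzero
limits as $N\to\infty$. So $\max|E_j(n)|$ stays bounded away from zero, and a large $N$ proves the lemma.
\end{proof}

\begin{theorem}\label{sharp}
In each of the following cases there is a problem \eqref{P}, with Lagrangian \eqref{LS} and finite optimal value,
whose unique maximizer has the stated properties.
\begin{enumerate}
\item[(a)] Let $q>1$ and $0\le k<j\le r-1$. The maximizer satisfies $(B_{r-1})$, and
$\liminf_{T\to+\infty}T^{k-j}p_j(T)X_k(T)=-\infty$.
\item[(b)] Let $S$ contain $r$ and at least two of $0,\ldots,r-2$, and let $1<q<q_0$, where $q_0>1$ depends
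only on $r$. The maximizer satisfies $(B_0)$, and $\liminf_{T\to+\infty}p_j(T)X_j(T)=-\infty$ for some $j$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $z(n)=q^{kn}$, so that $y_k$ never vanishes and $y_i=0$ for $i>k$. Put $\pi_j(n):=-n/y_k(n-1)$
for even $n$, and let all other values of $\pi$ be zero. Then \eqref{pi} defines a multiplier of type $\{j,j+1\}$,
and $\|\phi\|_{r-1}=0$. Apply Lemma~\ref{real} with $S=\{0,\ldots,r\}$, and then Lemma~\ref{dict}.

(b) Choose $l<k\le r-2$ in $S$, and let $q_0$ be the least of the constants in Lemma~\ref{block} over all such pairs.
Multiplying $\phi$ by a suitable real number, we obtain for each $\nu$ a pair $(z,\phi)$ with
$\sum|\phi_iy_i|\le2^{-\nu}$ and with some $E_j(n)\le-\nu$. These quantities involve only finitely many values of $z$,
and \eqref{y} and \eqref{pi} are invariant under translation. Place the pairs on disjoint intervals of $\mathbb{N}$,
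separated by gaps on which $\phi$ and $\pi$ vanish, and put $z=0$ elsewhere. The result satisfies the hypotheses
of Lemma~\ref{real} with $m=0$. Some index $j$ occurs for infinitely many $\nu$, and for this index $\liminf E_j=-\infty$.
\end{proof}

\begin{remark}
Let $r\in S$ and $1<q<q_0$. By Theorems~\ref{main} and~\ref{sharp}, the conditions \eqref{old} hold for all
weakly maximal paths satisfying $(B_0)$, for all Lagrangians that involve exactly the orders in $S$, if and only if
$S$ contains at most one of $0,\ldots,r-2$. For $q>8$ they hold for every $S$. We have not decided the remaining sets
$S$ for $q_0\le q\le8$, and we do not claim that the constant $8$ or the memory $r-1$ is optimal.
\end{remark}

\end{document}
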